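# Polynomial-Time Approximate Verification of Distributional MITL for Continuous-Time Markov Chains and Switching Diffusions on a Fixed Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metric interval temporal logic (MITL) specifications on the evolving distribution of a stochastic system, over an unbounded horizon. Every finite continuous-time Markov chain with rational data can be verified up to a margin $\delta$, deterministically, in time polynomial in the bit sizes of the chain and the formula and in $\log(1/\delta)$. The same holds for stochastic hybrid systems on a torus of fixed dimension with spontaneous jumps, trigonometric polynomial data, and constant nondegenerate noise in each mode. There the time is also polynomial in the degrees and magnitudes of the data and in the inverse noise level. Neither result assumes contractivity or ergodicity. For both classes, the exact verdict is computable in expected polynomial time when the thresholds and the time unit are random. In discrete time, by contrast, verification up to a margin is PSPACE-complete already for finite chains.

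## 1 Introduction

Many requirements on a stochastic system concern its distribution. For example, whenever the probability of overload exceeds one threshold, it should fall below another within a given time. Such requirements are expressed by using inequalities between expectations as the atomic propositions of a temporal logic: iLTL [2] in discrete time, or MITL [3] in continuous time.

Wang, Roohi, West, Viswanathan and Dullerud [1] verify these specifications on stochastic hybrid systems in two stages. They reduce the system to a finite Markov chain, with an error controlled by a contraction rate. They then sample the chain on a uniform time grid until it is near equilibrium, and compare the outcome with an automaton for the formula. The second stage needs an estimate of the invariant distribution and a gap between the equilibrium values and the thresholds. Its number of grid points is proportional to the mixing time, the fastest rate, and $1/\delta$, where $\delta$ is the margin. This can be exponential in the input length, and so can the size of the automaton.

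We show that in continuous time these exponential costs are avoidable. Our main result (Theorem 8) is a deterministic algorithm that is polynomial in the size of the system, the length of the formula, and $\log(1/\delta)$. It applies to every finite continuous-time Markov chain (CTMC) with rational data. It also applies directly to hybrid systems on a torus of fixed dimension with constant nondegenerate noise, spontaneous jumps and trigonometric polynomial data. For these, the size counts degrees, magnitudes and the inverse noise level in unary. The system may be reducible, or may take exponentially long to settle. If the thresholds and the time unit are random, the margin can be dropped, and the exact verdict is found in expected polynomial time (Theorem 9). For CTMCs with exponentially many states described by circuits, the problem with a margin is PSPACE-complete (Theorem 10).

The treatment in [1] is parallel for the two kinds of time, but the problems differ in complexity unless P = PSPACE. In discrete time, verification up to a margin is PSPACE-complete even for explicit chains that meet the assumptions of [1] (Theorem 11).

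The reason is that a continuous-time process cannot sustain a slow oscillation without representing all of its phases, and a bounded transition density limits how many phases it can keep apart. We turn this into a bound $A/t$ on the speed of the distribution at time $t$, with $A$ polynomial in the size of the system (Theorem 4). Each doubling of time then costs polynomially many polynomial pieces, so an exponentially long transient has a short description.

Exact verification is Skolem-hard in discrete time [4], and is known to be decidable in low dimensions [5]. In continuous time, the general procedures for bounded horizons rely on Schanuel's conjecture [6, 7]. Agrawal et al. [8] proved that an approximate version is decidable for discrete-time chains. We know of no earlier polynomial-time algorithm for the problem of [1], even for CTMCs.

Several ingredients are borrowed. For finite chains, the spectral form of the speed bound is due to Dmitriev and Dynkin [9], and a sharper bound than ours follows from Yao's steepest-increase theorem [10]. Theorem 4 extends it to continuous states. High powers of a truncated transition operator were used in [11] to compute invariant measures, and geometric time grids are standard for parabolic equations [12]. We use interval monitoring [13], threshold robustness [14], and the viewpoint of smoothed analysis [15]. The discrete-time lower bound combines the prime cycles of [16] with an encoding of quantifiers like the one used for compressed paths in [17].

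Our direct algorithm does not cover forced jumps at guards, although it applies to any rational CTMC obtained by reducing such a system. The polynomials have high degree, and we make no claim about practical running time.

Section 2 defines the problem. Section 3 reduces the system to a piecewise polynomial signal, and Section 4 checks formulas on that signal. Section 5 treats discrete time, and Section 6 concludes.

## 2 Problem Formulation

Fix a dimension $d\ge0$ and let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The constants $C$, the constants in $O(\cdot)$, and the polynomials $\mathrm{poly}(\cdot)$ depend only on $d$. We write $\|\cdot\|$ for the supremum norm and its operator norm, and $\mu(u)=\int u\,d\mu$. Rational numbers are written in binary. A *trigonometric polynomial* is a rational combination of functions $\cos(2\pi\xi\cdot x)$ and $\sin(2\pi\xi\cdot x)$ with integer vectors $\xi$. Its degree is the largest $|\xi|_\infty$ that occurs.

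### 2.1 Stochastic Hybrid Systems

The state $(q,x)$ lies in $\mathbb X=\{1,\dots,m\}\times\mathbb T^d$. In mode $q$,
$$dx=f_q(x)\,dt+\sqrt{2a_q}\,dB_t,$$
where $a_q$ is a rational symmetric positive definite matrix. The state jumps to $(q',x)$ at rate $r_{qq'}(x)\ge0$, and to $(q',x')$ with rate density $h_{qq'}(x,x')\ge0$. The functions $f,r,h$ and the density of the initial law $\mu_0$ are trigonometric polynomials.

The generator is $L=L_0+L_1$, where $L_0u=\nabla\cdot(a_q\nabla u)$ and
$$L_1u=f_q\cdot\nabla u+\sum_{q'}r_{qq'}(x)\big(u(q',x)-u(q,x)\big)+\sum_{q'}\int h_{qq'}(x,x')\big(u(q',x')-u(q,x)\big)dx'.$$
The transition semigroup $P_t$ is strongly continuous on $C(\mathbb X)$. Since $L_1$ has relative bound zero with respect to $L_0$, the operators $L$ and $L_0$ have the same domain [18, III.2.10]. Let $\mu_t=\mu_0P_t$.

An *observable* is a function $y(t)=\mu_t(\gamma)$ with $\|\gamma\|\le1$. In each mode, the weight $\gamma$ is a trigonometric polynomial or a rational combination of indicators of boxes with rational corners.

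**Definition 1.** The *size* of a system with its observables is the least integer $n\ge\max(m,2)$ such that:

- the description has at most $n$ bits;
- all degrees are at most $n$;
- the absolute values of the coefficients of $f,r,h$ sum to at most $n$;
- the eigenvalues of every $a_q$ lie in $[1/n,n]$.

The systems with $d=0$ are the finite CTMCs with rational data. For them, divide all rates by an integer bound on their sum, and multiply the time constants of the specification by the same integer. The size is then polynomial in the original bit length. Thus **for CTMCs, "polynomial in $n$" means polynomial in the ordinary input length.**

**Example.** Let $d=1$, with $dx=\sin(4\pi x)\,dt+\sigma\,dB_t$ in mode 1 and $dx=dt+\sigma\,dB_t$ in mode 2. Start uniformly in mode 1 and switch modes at rate $\lambda$, where $\sigma^2$ and $\lambda$ are negative powers of two. The size is $O(\sigma^{-2}+\log(1/\lambda))$, while the distribution needs time of order at least $1/\lambda$ to settle.

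### 2.2 Metric Interval Temporal Logic

Formulas are strings generated by
$$\varphi::=\top\mid y\sim c\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathcal U_I\,\varphi .$$
Here ${\sim}\in\{<,\le,\ge,>\}$, $c$ is rational, and $I\subseteq[0,\infty)$ is an interval with rational or infinite endpoints. We allow singleton intervals, which MITL excludes. Release is the dual of until.

The formula $\varphi\,\mathcal U_I\,\psi$ holds at $t$ if $\psi$ holds at some $t'\in t+I$ and $\varphi$ holds throughout $(t,t')$. For a vector $\mathbf y$ of real signals, $\mathbf y\models\varphi$ means that $\varphi$ holds at time $0$.

For real $s$, the *strengthening* $\varphi^s$ replaces $c$ by $c+s$ in atoms with $>$ or $\ge$, and by $c-s$ in atoms with $<$ or $\le$. It commutes with $\wedge$ and $\mathcal U_I$, and $(\neg\varphi)^s=\neg(\varphi^{-s})$. If $\mathbf y$ and $\tilde{\mathbf y}$ differ by at most $\varepsilon$ in every component at all times, then
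$$\tilde{\mathbf y}\models\varphi^{s+\varepsilon}\ \Longrightarrow\ \mathbf y\models\varphi^{s}.\tag{1}$$
This follows by induction on $\varphi$, for all times and all $s$ together. At a negation, the two signals exchange roles.

**Definition 2.** To *verify $\varphi$ up to the margin $\delta$* is to return `yes`, `no` or `unknown` so that:

- `yes` implies $\mathbf y\models\varphi$;
- `no` implies $\mathbf y\not\models\varphi$;
- `unknown` implies that $\varphi^{-\delta}$ holds and $\varphi^{\delta}$ fails.

## 3 Model Reduction of Continuous-Time Systems

We first show how to evaluate an observable at a single, possibly very large, time. We then bound its derivatives and truncate the horizon. Together these give a short description of the whole signal.

### 3.1 Reducing the Dynamics

For $\eta=(q,\xi)$ with $\xi\in\mathbb Z^d$, put $|\eta|=|\xi|_\infty$. Let $e_\eta$ equal $e^{2\pi i\xi\cdot x}$ in mode $q$ and zero in the other modes. Then
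$$Le_\eta=-\kappa_\eta e_\eta+\sum_{\eta'}B_{\eta\eta'}e_{\eta'},\qquad \kappa_\eta=4\pi^2\xi^{\mathsf T}a_q\xi\ge|\eta|^2/n .$$
By Definition 1, $B_{\eta\eta'}=0$ unless $\big||\eta|-|\eta'|\big|\le n$, and $\sum_{\eta'}|B_{\eta\eta'}|\le7n(1+|\eta|)$. Let $L_R$ be the matrix $-\mathrm{diag}(\kappa)+B$ restricted to the indices $|\eta|\le R$. Put $W=e^{57n^3}$.

**Lemma 1.**

(a) For $0\le t\le1$ and $|\eta|\le R$,
$$\Big\|P_te_\eta-\sum_{|\eta'|\le R}(e^{tL_R})_{\eta\eta'}e_{\eta'}\Big\|\le14n(1+R)\,W\,2^{(|\eta|-R)/n}.$$

(b) $\|P_1e_\eta\|\le W2^{-|\eta|/n}$.

(c) $|\mu_t(e_\eta)|\le2W2^{-|\eta|/n}$ for all $t\ge0$.

*Proof.* Suppose $z'=L_Rz+g$ on $[0,1]$. Give coordinate $\eta$ the weight $2^{\alpha(t)|\eta|/n}$, where $\alpha(t)$ is $-1$, $1$ or $t$. The weights of coupled coordinates differ by a factor of at most $2$. The weighted system therefore has logarithmic maximum norm at most
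$$\max_{j\ge0}\big(-j^2/n+j+14n(1+j)\big)\le57n^3 .$$
Writing $|\cdot|_t$ for the weighted maximum norm at time $t$, we obtain
$$|z(t)|_t\le W\Big(|z(0)|_0+\sup_{s\le1}|g(s)|_s\Big).\tag{2}$$

For any initial law, the expectations of the $e_\eta$ have modulus at most $1$ and solve the untruncated system, by Dynkin's formula. Their difference from the truncated solution starts at zero. It is driven by a term $g$ supported on $|\eta|>R-n$ and bounded by $7n(1+R)$. Applying (2) with $\alpha=-1$ to point masses gives (a).

Next apply (2) with $\alpha(t)=t$ to the truncated solution, and let $R\to\infty$ using (a). This gives (b). Since $\mu_0(e_\eta)=0$ for $|\eta|>n$, the choice $\alpha=1$ gives (c) for $t\le1$ in the same way. For $t\ge1$, (c) follows from (b). ∎

For bounded measurable $u$, let $\hat u(\eta)=\int u(q,x)e^{-2\pi i\xi\cdot x}dx$, so that $|\hat u(\eta)|\le\|u\|$. By (b) and (c), the measures $P_1(v,\cdot)$, for $v\in\mathbb X$, and $\mu_t$ have densities with absolutely convergent Fourier series. Hence
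$$P_1u=\sum_\eta\hat u(\eta)P_1e_\eta,\qquad\mu_t(u)=\sum_\eta\hat u(\eta)\mu_t(e_\eta).\tag{3}$$

**Lemma 2.** For a rational $t\ge0$ with $b$ bits, $y(t)$ can be computed within $2^{-k}$ in time $\mathrm{poly}(n,b,k)$.

*Proof.* Define
$$Su=\sum_{|\eta|\le R}\ \sum_{|\eta'|\le2R}\hat u(\eta)\,(e^{L_{2R}})_{\eta\eta'}\,e_{\eta'}.$$
Lemma 1(a,b) and (3) give $\|S-P_1\|\le\mathrm{poly}(n,R)\,W2^{-R/n}$ on bounded measurable functions. A polynomial $R$ thus gives any prescribed polynomial number of correct bits. The matrix $L_{2R}$ has polynomial dimension and norm, so its exponential can be computed from the Taylor series.

Operators of this form compose by matrix multiplication. If two of them are within $\varepsilon\le1$ of $P_i$ and $P_j$, their product is within $3\varepsilon$ of $P_{i+j}$. After rounding its entries, it is within $4\varepsilon$. Repeated squaring therefore approximates $P_j$, for $j=\lfloor t\rfloor$, with a loss of $O(b)$ bits.

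Finally,
$$y(t)=\sum_\eta\widehat{P_j\gamma}(\eta)\,\mu_{t-j}(e_\eta).$$
By Lemma 1(c), polynomially many terms suffice. Their first factors come from the approximation of $P_j$ and the explicit Fourier coefficients of $\gamma$. Their second factors come from Lemma 1(a). ∎

### 3.2 Bounding the Speed of the Distribution

The next lemma uses only an upper bound on the transition density. It needs no form of mixing.

**Lemma 3.** Let $P_t$ be a strongly continuous Markov semigroup on $C(\mathbb X)$ with generator $L$. Suppose that $P_1(v,\cdot)\le N\nu$ for all $v\in\mathbb X$, where $\nu$ is a probability measure and $N$ is an integer. Then for every real $\omega\ne0$, the operator $i\omega-L$ is invertible and
$$\|(i\omega-L)^{-1}\|\le4N^2\big(1+2\pi/|\omega|\big).$$

*Proof.* Let $u$ be in the domain of $L$ with $\|u\|=1$. Put $\beta=\|Lu-i\omega u\|$ and $\tau=1+2\pi/|\omega|$. Differentiating $e^{-i\omega t}P_tu$ gives
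$$\|P_tu-e^{i\omega t}u\|\le\beta t.$$
After multiplying $u$ by a unit scalar, there is a state $v$ with $u(v)=1$.

The open discs of radius $1/N$ around the $2N$-th roots of unity are disjoint. So one of these roots, $\zeta$, satisfies $\nu(|u-\zeta|<1/N)\le1/(2N)$. Choose $t\in[1,\tau]$ with $e^{i\omega t}=\zeta$, and let $\mu=P_t(v,\cdot)$. Since $t\ge1$, we have $\mu\le N\nu$, and hence $\mu(|u-\zeta|\ge1/N)\ge1/2$. Using $|u|\le1$,
$$\frac1{2N^2}\le\mu\big(|u-\zeta|^2\big)\le2-2\operatorname{Re}\big(\bar\zeta\,P_tu(v)\big)\le2\beta\tau .$$
Thus $\beta\ge1/(4N^2\tau)$.

The open right half-plane lies in the resolvent set. If $i\omega$ were in the spectrum, it would be a boundary point of the spectrum, and so an approximate eigenvalue [18, IV.1.10]. The lower bound on $\beta$ excludes this and gives the stated norm. ∎

**Theorem 4.** There is an integer $A=\mathrm{poly}(n)$ such that every system of size $n$ satisfies $\|LP_t\|\le A/t$ for all $t>0$. Consequently, every observable satisfies
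$$|y^{(j)}(t)|\le(jA/t)^j\qquad(j\ge1,\ t>0).\tag{4}$$

*Proof.* We first bound the resolvent on the imaginary axis.

*Low frequencies.* By Lemma 1(b), the density of $P_1(v,\cdot)$ in each mode is at most
$$\sum_{\xi\in\mathbb Z^d}\min\big(1,\,W2^{-|\xi|_\infty/n}\big)=O(n^{4d}).$$
So Lemma 3 applies with $\nu$ uniform and $N=O(n^{4d+1})$.

*High frequencies.* For complex $s$ with $|\arg s|\le\pi/4$, the operator $e^{sL_0}$ is convolution with a complex Gaussian. This kernel has $L^1$ norm at most $C$, and its gradient has $L^1$ norm at most $C\sqrt{n/|s|}$. Integrating $e^{-i\omega s}e^{sL_0}$ along the ray $\arg s=-\operatorname{sgn}(\omega)\pi/4$ gives
$$\|(i\omega-L_0)^{-1}\|\le C/|\omega|,\qquad\|\nabla(i\omega-L_0)^{-1}\|\le C\sqrt{n/|\omega|}.$$
Also $\|L_1u\|\le n\|\nabla u\|+2n\|u\|$. Hence there is $\omega_0=O(n^3)$ such that $\|L_1(i\omega-L_0)^{-1}\|\le1/2$ for $|\omega|\ge\omega_0$. For these $\omega$, a Neumann series gives $\|(i\omega-L)^{-1}\|\le2C/|\omega|$.

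Combining the two ranges, for some $K\ge1$ with $K=O(N^2n^3)$,
$$\|(i\omega-L)^{-1}\|\le K/|\omega|\qquad(\omega\ne0).$$

Another Neumann series gives $\|(z-L)^{-1}\|\le2K/|\operatorname{Im}z|$ for $z\neq0$ with $|\operatorname{Re}z|\le|\operatorname{Im}z|/(2K)$. Since $\|P_t\|\le1$, we also have $\|(z-L)^{-1}\|\le1/\operatorname{Re}z$ when $\operatorname{Re}z>0$. Therefore $\|z(z-L)^{-1}\|\le3K$ for all $z\ne0$ on or to the right of the contour
$$\Gamma=\{i\omega-|\omega|/(2K):\omega\in\mathbb R\}.$$
So $L$ is sectorial, and the contour formula for analytic semigroups [18, II.4] gives
$$\|LP_t\|=\Big\|\frac1{2\pi i}\int_\Gamma e^{zt}z(z-L)^{-1}dz\Big\|\le\frac{3K}{2\pi}\cdot\frac{\sqrt5}{2}\cdot\frac{4K}{t}\le\frac{3K^2}{t}.$$
The contour may pass through $0$ because the integrand is bounded there. Take an integer $A=\mathrm{poly}(n)$ with $A\ge3K^2$.

The $j$-th derivative of $P_t$ in operator norm is $(LP_{t/j})^j$. By duality, the $j$-th derivative of $\mu_t$ has total variation norm at most $(jA/t)^j$. Pairing it with $\gamma$ gives (4). ∎

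### 3.3 Truncating the Time Horizon

The *oscillation* of a function on a set is its supremum minus its infimum there.

**Lemma 5.** There is an integer $G=\mathrm{poly}(n)$ such that every observable is $2^G$-Lipschitz and, for every $k\ge1$, has oscillation at most $2^{-k}$ on $[2^{G+k},\infty)$.

*Proof.* Differentiate the second series in (3) term by term. By Lemma 1(c),
$$|y'|\le2W\sum_\eta\big(\kappa_\eta+14n(1+|\eta|)\big)2^{-|\eta|/n}\le2^{\mathrm{poly}(n)}.$$

For the second claim, call a positive quantity *substantial* if it is at least $2^{-\mathrm{poly}(n)}$. Fix a mode $q$ and a starting point. Let $\mathbb P^f$ and $\mathbb P^0$ be the laws on $[0,2]$ of the jump-free diffusion with and without drift. Girsanov's density $Z=d\mathbb P^f/d\mathbb P^0$ satisfies $\mathbb E^0[Z^{-1}]\le e^{n^3}$. By Cauchy–Schwarz, for measurable $S\subseteq\mathbb T^d$,
$$\mathbb P^f(x(s)\in S)\ge e^{-n^3}\,\mathbb P^0(x(s)\in S)^2 .$$
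For $1\le s\le2$, the Gaussian density on the torus is substantial everywhere. The total jump rate is at most $n$. Hence, for a substantial $b_0$,
$$\mathbb P\big(\text{no jump by time }s,\ x(s)\in S\big)\ge b_0|S|^2\qquad(1\le s\le2).\tag{5}$$

For $q'\ne q$, draw an edge $q\to q'$ if the rate $r_{qq'}(x)+\int h_{qq'}(x,x')dx'$ is not identically zero. Its mean is a sum of constant coefficients, so it is then at least $2^{-n}$. As the rate is at most $n$, it is at least $2^{-n-1}$ on a set of measure at least $2^{-n-1}/n$. Integrating (5) over the time of the first jump shows that the mode at time $2$ is $q'$ with substantial probability. Staying in $q$ for two time units also has substantial probability. So each mode reachable from $q$ is occupied at time $2m$ with substantial probability.

Let $\ell=2m+1$. Call a strongly connected component of modes with no outgoing edge a *closed class*. There is a substantial $b$ with the following two properties.

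- From every state, the process is in a closed class at time $\ell$ with probability at least $b$.
- For states $v,v'$ in the same closed class and every measurable $E$, we have $P_\ell(v,E)-P_\ell(v',E)\le1-b$.

For the second property, fix a mode $q_0$ of the class. Either $E$ or its complement contains half of $\{q_0\}\times\mathbb T^d$. By (5), that half has substantial probability at time $\ell$ from both states.

Each closed class $\mathcal C$ therefore has an invariant law $\pi_{\mathcal C}$, and $P_\ell$ contracts the distance to it by the factor $1-b$ on that class. For $t\ge2j\ell$, the measure $\mu_t$ is within $3(1-b)^j$ of $\sum_{\mathcal C}\mu_{j\ell}(\mathcal C)\pi_{\mathcal C}$ in total variation norm. Taking $j=\lceil(k+3)/b\rceil$ proves the claim. ∎

### 3.4 Reducing the Observables

Given $k$, put $t_0=2^{-G-k}$ and $T=2^{G+k}$. Cut each interval $[2^i,2^{i+1}]\subseteq[t_0,T]$ into $6A$ equal *pieces*. There are $M=12A(G+k)$ pieces.

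**Theorem 6.** Every observable $y$ has oscillation at most $2^{-k}$ on $[0,t_0]$ and on $[T,\infty)$. Given $k'\ge k$, one can compute in time $\mathrm{poly}(n,k')$ a rational polynomial $p$ for each piece such that, on that piece,
$$|y-p|<2^{-k'}\qquad\text{and}\qquad|y'-p'|<2^{-k'}.$$

*Proof.* The first statement follows from Lemma 5. A piece $[a,a+\Delta]$ has $\Delta\le a/(6A)$. By (4) and $j^j\le e^jj!$, we have $|y^{(j)}|\le j!\,(2\Delta)^{-j}$ on it.

Let $p_0$ interpolate $y$ at $j$ equally spaced points, including the endpoints. The remainder formula gives $|y-p_0|\le2^{-j}$. By Rolle's theorem, $p_0'$ interpolates $y'$ at $j-1$ points, so $|y'-p_0'|\le j2^{-j}/\Delta$. Since $\Delta\ge t_0/(6A)$, some $j=\mathrm{poly}(n,k')$ makes both errors less than $2^{-k'-1}$.

On the piece, the Lagrange basis polynomials are bounded by $j^j$ and their derivatives by $j^{j+1}/\Delta$. It therefore suffices to know the values at the nodes to $\mathrm{poly}(n,k')$ bits, which Lemma 2 provides. ∎

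## 4 Deterministic Model Checking of MITL

There is only one signal to check, so we compute the set of times at which each subformula holds. The number of intervals must grow additively, since a constant factor per operator would be exponential in the nesting depth.

**Lemma 7.** Suppose that every atom of $\varphi$ holds on a given union of at most $Z$ intervals. Then every subformula holds on a union of at most $(Z+1)|\varphi|$ intervals. Each finite endpoint has the form $e-\ell$. Here $e$ is $0$ or an endpoint for an atom, and $\ell$ is a sum of distinct occurrences of time constants of $\varphi$. These sets can be computed with $\mathrm{poly}(Z,|\varphi|)$ comparisons of such numbers.

*Proof.* Two families of $a$ and $b$ pairwise disjoint intervals have at most $a+b$ intersecting pairs. So the number of components is subadditive under conjunction. Negation adds at most one component.

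Let $U$ and $V$ range over the components for $\varphi_1$ and $\varphi_2$, respectively. For $t<t'$, we have $(t,t')\subseteq U$ exactly when $t,t'\in\overline U$. Thus $\varphi_1\,\mathcal U_I\,\varphi_2$ holds on the union of the intervals
$$\overline U\cap\big((\overline U\cap V)-(I\setminus\{0\})\big),\tag{6}$$
together with all the $V$ if $0\in I$.

If $0\in I$, the union of (6) with $V$ is connected, so there are no more components than for $\varphi_2$. If $0\notin I$, then (6) is nonempty only when $V$ meets $(\inf U,\sup U]$. These half-open intervals are pairwise disjoint, so the count is again subadditive. All claims follow by induction. ∎

### 4.1 Verification up to a Margin

**Theorem 8.** For each fixed $d$, a deterministic algorithm verifies any formula $\varphi$ up to the margin $\delta\in(0,1)$, on any system of Section 2.1 of size $n$, in time
$$\mathrm{poly}\big(n,|\varphi|,\log(1/\delta)\big).$$
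In particular, for finite CTMCs with rational data, the time is polynomial in the bit length of the input.

*Proof.* By decreasing $\delta$, assume $\delta=2^{2-k}$ for an integer $k$. Apply Theorem 6 with $k'=k$ to every observable. Assign each breakpoint to one adjacent piece, and extend the approximations by constants before $t_0$ and after $T$. This gives a piecewise polynomial signal $\tilde{\mathbf y}$ within $\delta/2$ of $\mathbf y$ on all of $[0,\infty)$.

On $\tilde{\mathbf y}$, each atom holds on polynomially many intervals. Their endpoints are real roots of rational polynomials of polynomial degree and bit size. Such roots can be isolated, and compared after rational shifts, in polynomial time [19]. Lemma 7 therefore evaluates $\varphi^{\delta/2}$ and $\varphi^{-\delta/2}$ exactly on $\tilde{\mathbf y}$.

Return `yes` if $\tilde{\mathbf y}\models\varphi^{\delta/2}$, return `no` if $\tilde{\mathbf y}\not\models\varphi^{-\delta/2}$, and return `unknown` otherwise. All three requirements of Definition 2 follow from (1). ∎

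**Remark.** The algorithm of [1] promises a definite answer, with high probability, when all signals within $\delta$ of $\mathbf y$ agree on $\varphi$. Under that promise, evaluating $\varphi$ itself on $\tilde{\mathbf y}$ gives the correct verdict in polynomial time. This variant does not check the promise.

### 4.2 Exact Verification for Random Parameters

Some formulas have no margin. For example, $(y<c)\,\mathcal U_I\,(y\ge c)$ may hold because $y$ crosses $c$, while every proper strengthening fails. Such formulas can still be decided for almost all parameter values.

Let $\varphi$ have threshold parameters $c_1,\dots,c_J$. Each $c_j$ belongs to one observable $y_j$ and may occur in many atoms. The observables need not be distinct. Let $\varphi_{c,\theta}$ be the formula with these thresholds and with all time constants multiplied by $\theta$. The real parameters are read digit by digit.

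**Theorem 9.** For each fixed $d$, there is an algorithm for deciding $\mathbf y\models\varphi_{c,\theta}$ on the systems of Section 2.1 that never returns a wrong verdict. If $(c,\theta)$ is uniform on $[-1,1]^J\times[1,2]$, then for every system, formula and $k$, it halts within time $\mathrm{poly}(n,|\varphi|,k)$ with probability at least $1-2^{-k}$. In particular, its expected running time is polynomial.

*Proof.* The algorithm runs rounds $k=1,2,\dots$ until one succeeds. Round $k$ applies Theorem 6 with oscillation bound $\rho=2^{-k_1}$ and accuracy $\varepsilon=2^{-k_2}$, where $k_1,k_2$ are chosen below. Put $\beta=\rho/T$ and $\lambda=4\varepsilon/\beta$, and require $\varepsilon<\beta$. Let $Z=M(1+\text{the largest degree})$.

Read approximations $\tilde c_j$ within $\varepsilon$ of $c_j$. Write $p_j$ for the approximation of $y_j$, and define
$$S_j=\{t\in[t_0,T]:|p_j(t)-\tilde c_j|\le2\varepsilon\}.$$
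The round fails unless the following conditions hold. Each is decidable in polynomial time.

1. $|p_j-\tilde c_j|>3\rho$ at both ends of every piece.
2. $|p_j'|\ge\beta$ on $S_j$.
3. The sets $S_1,\dots,S_J$ are pairwise disjoint.

*Correctness.* By condition 1, $y_j-c_j$ has no zero on $[0,t_0]$ or $[T,\infty)$, and $S_j$ avoids the breakpoints. By condition 2, $p_j-\tilde c_j$ runs monotonically between $-2\varepsilon$ and $2\varepsilon$ on each component of $S_j$. So there are at most $Z$ components, each of length at most $\lambda$.

On each component, $y_j-c_j$ changes sign, and it is strictly monotone because $\varepsilon<\beta$. It therefore has exactly one zero there. Elsewhere on $[t_0,T]$ it has the sign of $p_j-\tilde c_j$. We have thus enclosed all the true crossing times, and condition 3 orders them.

Run Lemma 7 on the true signal, representing each endpoint symbolically as $e-\theta\ell$. Here $e$ is $0$ or a crossing time. For some integers $D,H\le2^{O(|\varphi|)}$, each $\ell$ is a multiple of $1/D$ in $[0,H]$. A comparison with $\ell=\ell'$ is settled by the order of the crossings. If $\ell\ne\ell'$, estimate
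$$e-e'-\theta(\ell-\ell')\tag{7}$$
within $3\lambda$, and fail if this does not determine its sign. A round that does not fail returns the exact verdict.

*Failure probability.* Condition 1 fails with probability $O(JM\rho)$.

The image of $\{|p_j'|<\beta\}$ under $p_j$ consists of $O(Z)$ intervals of total length at most $\beta T=\rho$. Condition 2 fails only if some $c_j$ is within $3\varepsilon$ of this image. This has probability $O(J(\rho+Z\varepsilon))$.

Fix a $c_i$ that meets conditions 1 and 2. If $S_i$ meets $S_j$, then $c_j$ is within $4\varepsilon$ of $y_j(S_i)$. Since $y_j$ is $2^G$-Lipschitz, condition 3 contributes $O(J^2Z(2^G\lambda+\varepsilon))$.

Finally, fix $c$ meeting all three conditions. A comparison fails only if (7) has modulus at most $6\lambda$. For given $e,e'$ and $\ell-\ell'\neq0$, this has probability at most $12\lambda D$ over $\theta$. There are at most $2DH(JZ+1)^2$ such choices.

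Now $M$ and $\log T$ are $\mathrm{poly}(n,k_1)$, and $Z$ is $\mathrm{poly}(n,k_2)$. Choosing first $k_1$ and then $k_2$, both $\mathrm{poly}(n,|\varphi|,k)$, makes the total at most $2^{-k}$. ∎

If the parameters have density at most $2^b$ relative to the uniform law, round $k$ fails with probability at most $2^{b-k}$. So exponentially small random perturbations of any parameter values in this range already give expected polynomial time.

### 4.3 Implicitly Given Chains

The reduced chains in the case study of [1] have up to about $10^{52}$ states and cannot be listed. An *implicit CTMC* has state space $\{0,1\}^b$ and starts in $0^b$. Boolean circuits output its integer rates and its dyadic weights in $[-1,1]$.

We use the following result of Braverman, Rojas and Schneider [11]. Let $S$ be an $N\times N$ matrix with $\mathrm{poly}(N)$-bit entries, and let $j\le2^{\mathrm{poly}(N)}$ satisfy $\|S^j\|\le2^N$. Then $S^j$ can be computed within $2^{-N}$ in space $\mathrm{poly}(\log N)$.

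**Theorem 10.** Verification of implicit CTMCs up to a margin given in binary is PSPACE-complete.

*Proof.* For hardness, let the chain follow the configurations of a deterministic polynomial-space machine at rate $1$, with halting configurations absorbing. The probability $y$ of being in an accepting configuration either tends to $1$ or is identically $0$. Verify $\top\,\mathcal U_{[0,\infty)}\,(y>1/2)$ with $\delta=1/4$.

For membership, let $s$ be the input length. Rescale time by a power of two so that the rates sum to at most $1$. Then $n$, $A$ and $G$ are $2^{O(s)}$. Choose $k=O(s)$ with $2^{-k}\le\delta/8$. Cut each $[2^i,2^{i+1}]\subseteq[t_0,T]$ into $2^a\ge8A/\delta$ equal parts, with $a=O(s)$. By (4) and Lemma 5, each observable has oscillation at most $\delta/8$ on every part and on both end intervals. Every breakpoint has a name of $O(s)$ bits.

Let $Q$ be the rate matrix. For $h\le1$ with $t/h$ an integer, $I+hQ$ is stochastic, and telescoping gives
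$$\|e^{tQ}-(I+hQ)^{t/h}\|\le2th.$$
A power of two $h$ with $2^{O(s)}$ bits divides all breakpoints and makes this error at most $\delta/16$. After padding the matrix, the cited result computes the value of an observable at any breakpoint within $\delta/8$ in space $\mathrm{poly}(s)$. This defines a piecewise constant $\tilde{\mathbf y}$ within $\delta/2$ of $\mathbf y$.

It remains to evaluate $\varphi^{\pm\delta/2}$ on $\tilde{\mathbf y}$. By Lemma 7, truth values change only on a finite set $E$ of numbers $e-\ell$, each with a name of $\mathrm{poly}(s)$ bits. To evaluate $\varphi_1\,\mathcal U_I\,\varphi_2$ at $t$, add $t$ and the finite endpoints of $t+I$ to $E$. It suffices to try as $t'$ the points of this set, their pairwise midpoints, and the points increased by $1$. After adding $t'$, it suffices to test $\varphi_1$ at the points and midpoints that lie in $(t,t')$.

Every time arising in this recursion is a rational combination of polynomially many powers of two, with coefficients and exponents of polynomial bit length. Such numbers can be compared in polynomial space. We finish as in Theorem 8. ∎

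## 5 Discrete-Time Systems

Now let $y(t)=\mu_0P^t\gamma$ for $t\in\mathbb N$, where $P$ is an explicit rational stochastic matrix and $\mu_0,\gamma$ are rational. Formulas of iLTL use the same atoms and Boolean connectives, the next operator $\mathcal X$, and the usual until. Thus $\varphi\,\mathcal U\,\psi$ holds at $t$ if $\psi$ holds at some $t'\ge t$ and $\varphi$ holds at $t,\dots,t'-1$. Definition 2 and implication (1) carry over.

The proof of Lemma 3 does not carry over, because a periodic chain need only represent finitely many phases. This is enough to encode quantifiers.

**Theorem 11.** Verification of finite discrete-time Markov chains against iLTL, up to a margin given in binary, is PSPACE-complete. Hardness holds even if all of the following are true:

- $1/\delta$ is polynomially bounded;
- $P$ has positive entries and the uniform invariant distribution;
- every threshold is more than $\delta$ away from the equilibrium value of its observable.

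*Proof.* *Hardness.* Consider a quantified Boolean formula $\mathsf Q_\ell x_\ell\cdots\mathsf Q_1x_1\,\psi$. Let $p_1,\dots,p_\ell$ be the first $\ell$ primes that are at least $5$. Put $D_0=1$ and $D_j=p_1\cdots p_j$.

Take disjoint cycles of lengths $p_j$, with $N=\sum_jp_j\ge5\ell$ states in all, and let $\Pi$ be their permutation matrix. Mark one state on each cycle and give it initial mass $1/\ell$. Let $U$ be the matrix with all entries $1/N$, and set
$$P=(1-\varepsilon)\Pi+\varepsilon U,\qquad\varepsilon=\frac1{4D_\ell},\qquad\delta=\frac1{5\ell}.$$
These data have polynomial bit length, and $P^t=(1-\varepsilon)^t\Pi^t+(1-(1-\varepsilon)^t)U$.

Let $y_j$ be the mass of the $j$-th marked state, and let $\mathsf a_j$ be the atom $y_j>1/(2\ell)$. The three listed conditions hold. For $t\le D_\ell$, we have $y_j(t)\ge3/(4\ell)$ if $p_j\mid t$, and $y_j(t)\le1/(5\ell)$ otherwise. So on $[0,D_\ell]$ the atom $\mathsf a_j$ expresses $p_j\mid t$, even after its threshold is moved by $\delta$.

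Put $\mathsf b_0=\top$ and $\mathsf b_j=\mathsf a_1\wedge\dots\wedge\mathsf a_j$, which expresses $D_j\mid t$. Write $t<D_\ell$ as $\sum_jt_jD_{j-1}$ with $0\le t_j<p_j$. The formula
$$\mathsf v_j=\mathcal X(\neg\mathsf b_{j-1}\ \mathcal U\ \mathsf b_j)$$
says that the next multiple of $D_{j-1}$ is a multiple of $D_j$. It therefore holds exactly when $t_j=p_j-1$. We use it as the value of $x_j$.

Next define
$$\mathsf E_j(\chi)=(\mathcal X\neg\mathsf b_j)\ \mathcal U\ (\mathsf b_{j-1}\wedge\chi).$$
At a multiple $t<D_\ell$ of $D_j$, this says that $\chi$ holds at one of the times $t+iD_{j-1}$ with $0\le i<p_j$. These times realize both values of $x_j$ and leave all higher digits unchanged.

Set $\Phi_0=\psi(\mathsf v_1,\dots,\mathsf v_\ell)$. Set $\Phi_j=\mathsf E_j(\Phi_{j-1})$ if $\mathsf Q_j=\exists$, and $\Phi_j=\neg\mathsf E_j(\neg\Phi_{j-1})$ otherwise. By induction, at every multiple $t<D_\ell$ of $D_j$, the formula $\Phi_j$ evaluates $\mathsf Q_jx_j\cdots\mathsf Q_1x_1\,\psi$ with the remaining variables read from $t$.

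This evaluation inspects atoms only at times up to $D_\ell$. Hence $\Phi_\ell$, $\Phi_\ell^{\delta}$ and $\Phi_\ell^{-\delta}$ all have, at time $0$, the truth value of the quantified formula. A verifier must return that value, and $\Phi_\ell$ has polynomial length.

*Membership.* Let $P$ have $N$ states and least positive entry $a$. From every state, a closed class is reached within $N$ steps with probability at least $a^N$. In a closed class of period $h$, the restriction of $P^h$ to each cyclic subclass is primitive. By Wielandt's bound, its $N^2$-th power is positive, with entries at least $a^{N^3}$.

As in Lemma 5, each observable is therefore within $\delta/8$ of an $N!$-periodic sequence from some time $T$ of polynomial bit length. For $t<T+N!$, let $\tilde y(t)$ be the approximation of $y(t)$ within $\delta/8$ obtained in polynomial time by repeated squaring with rounding. Continue it with period $N!$. Then $|\tilde y-y|\le\delta/2$ at all times.

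A formula can be evaluated on $\tilde{\mathbf y}$ by recursion, with each until searching at most $T+N!$ positions. This takes polynomial space, and we finish as in Theorem 8. ∎

## 6 Conclusion

Distributional MITL specifications can be verified up to an exponentially small margin in polynomial time on all explicit finite CTMCs with rational data. The same holds for the noisy hybrid systems of Section 2.1 in fixed dimension, with size measured as in Definition 1. No contraction rate or invariant distribution has to be supplied, and random parameters remove the need for a margin. The corresponding discrete-time problem is PSPACE-complete. Extending the direct algorithm to forced jumps would require a high-precision short-time solver and the estimates of Section 3 in the presence of boundaries. We leave this open.
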